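\documentclass[11pt]{article}

\usepackage{fullpage,times,url,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{A Short Proof of Exponential Convergence Time\\ for One-Dimensional Deep Linear Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Shamir's theorem that gradient descent on $f(\prod_{i=1}^k w_i)$, started from a Xavier or a near-identity initialization, needs a number of iterations exponential in the depth $k$. Both cases follow from a bound on one quantity, $\prod_i(|w_i|+r)$, which controls the gradient on a whole cube of constant radius $r$. The proof is elementary and reaches the original conclusions under weaker assumptions. We also prove the accompanying $\exp(\tilde{\Ocal}(k))$ upper bound by a single induction.
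\end{abstract}

\section{Introduction}

A basic question about neural networks is how their depth affects the time needed to train them. The question is already non-trivial for \emph{linear} networks, whose predictor is a product of $k$ parameter matrices \citep{saxe2014}. When every layer has width one, training amounts to solving
\begin{equation}\label{eq:obj}
\min_{\bw\in\reals^k} F(\bw) := f\left(\prod_{i=1}^k w_i\right)
\end{equation}
for a loss function $f:\reals\to\reals$.

The main result of \citet{shamir2019} is that gradient descent on \eqref{eq:obj} takes $\exp(\Omega(k))$ iterations, for a broad class of losses and for two standard initializations. The two cases have separate proofs. For Xavier initialization, three probability estimates control the leave-one-out products, the smallest weight and the largest weight. A perturbation lemma then bounds the gradient on a ball of exponentially small radius. For near-identity initialization, four lemmas show that the weights stay close to one another. They cut the trajectory into epochs, bound the length of each epoch through an inequality for geometric means, and add up the discretization errors in $w_i^2-w_j^2$.

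Later work has mostly examined the role of width and of other initializations. Polynomial-time guarantees were obtained by \citet{du2019} for wide networks, and by \citet{wu2019} for a zero-asymmetric initialization. Closest to our subject, \citet{hu2020} extended the Xavier lower bound to width $\Ocal(k^{1-\gamma})$, for Gaussian weights and the squared loss, showing that $\exp(\Omega(k^\gamma))$ iterations are needed with probability $0.9$. Their proof is also a perturbation argument in an exponentially small neighborhood. \citet{orvieto2021} gave a brief derivation of exponential slowness, but for gradient flow started with all weights equal. We are not aware of an earlier simplification that covers either of Shamir's lower bounds in full.

In this paper, we derive both lower bounds from one observation. On the cube of radius $r$ around $\bw$, the product of the coordinates has magnitude at most
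\[
Z~=~\prod_{i=1}^k\left(|w_i|+r\right),
\]
and its partial derivatives have magnitude at most $Z/r$. It is therefore enough to find one iterate at which $Z$ is exponentially small, for a constant $r$. Under Xavier initialization the first iterate works, by one application of Markov's inequality. Under near-identity initialization, we take the first iterate at which some weight falls below a fixed threshold. Until then all weights move at comparable speeds, so each of them has dropped by a constant. Neither case requires a perturbation estimate, a division into epochs, or a bound on the differences between weights.

We note that the overall strategy, of locating a flat region and counting the steps needed to leave it, is Shamir's. So are the use of the first absolute moment and the idea of stopping at a threshold. Our contribution is the use of $Z$ and the comparison of speeds, which replace the technical parts of his proofs. We make no claims about networks of larger width.

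Finally, for completeness, we give a short proof of the upper bound with which \citet{shamir2019} complements his main result. Our Theorems \ref{thm:xavier}--\ref{thm:pos} thus imply the three theorems with the same numbers in that paper.

\section{Preliminaries}

\textbf{Notation.} Vectors are written in bold, and $\norm{\bw}_\infty=\max_i|w_i|$. Throughout, $k\geq 2$, and a constant is a quantity that does not depend on $k$. Asymptotic notation refers to large $k$, and $\tilde{\Ocal}(\cdot)$ also suppresses factors logarithmic in $k$.

\textbf{Gradient Descent.} We denote the iterates by $\bw(1),\bw(2),\ldots$ and write $p(t)=\prod_i w_i(t)$. With step size $\eta>0$, the update for \eqref{eq:obj} is
\begin{equation}\label{eq:gd}
w_j(t+1)~=~w_j(t)-\eta f'(p(t))\prod_{i\neq j}w_i(t)~,\qquad j=1,\ldots,k.
\end{equation}

\textbf{Random Initialization.} At width one, \emph{Xavier} initialization \citep{glorot2010} draws the weights independently with mean $0$ and variance $1$. A \emph{near-identity} initialization places every weight close to $1$.

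\section{Exponential Convergence Time for Gradient Descent}\label{sec:main}

Both lower bounds concern a fixed loss of the following kind.

\begin{assumption}\label{assump:f}
The function $f$ is differentiable. For every $z>0$, it is Lipschitz and non-decreasing on $[-\frac12,z]$. In addition, $\Delta:=\inf_{p\geq -1/2}f(p)-\inf_{p\in\reals}f(p)>0$.
\end{assumption}

This is Shamir's assumption, except that monotonicity need not be strict. It covers, for example, $f(p)=(p+1)^2$ and $f(p)=\log(1+e^p)$. We define the convergence time as
\[
T~:=~\min\left\{t~:~F(\bw(t))-\inf_{\bw} F(\bw)<\min\{1,\Delta\}\right\},
\]
with $T=\infty$ if there is no such $t$. Since $\inf F=\inf f$, a finite $T$ satisfies $p(T)<-1/2$. To bound $T$ from below, we therefore only need to show that $p(t)\geq-1/2$ for a long time.

\subsection{Xavier Initialization}

For the first lower bound, all we use about the distribution of each weight is its first absolute moment.

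\begin{assumption}\label{assump:xavier}
The weights $w_1(1),\ldots,w_k(1)$ are independent, and there is a constant $r>0$ such that $\E[|w_i(1)|]\leq 1-2r$ for all $i$.
\end{assumption}

One can take $r=0.1$ for the standard Gaussian distribution, and $r=0.05$ for the centered uniform distribution of variance $1$. \citet{shamir2019} assumes the same moment bound. He also requires the weights to be identically distributed, with mean $0$, variance $1$ and an anti-concentration bound near $0$, none of which is needed here.

\begin{theorem}\label{thm:xavier}
Suppose that Assumptions \ref{assump:f} and \ref{assump:xavier} hold, and that $\eta\leq\exp(rk/4)$. Then $T\geq\exp(\Omega(k))$ with probability at least $1-2\exp(-rk/2)$.
\end{theorem}

All proofs are given in \secref{sec:proofs}. The idea of this one is to enlarge the weights \emph{before} taking expectations. The factors $|w_i(1)|+r$ are still independent and still have mean below $1$, so their product is exponentially small. Each factor is also at least $r$, so weights close to $0$ need no separate treatment.

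\subsection{Near-Identity Initialization}

The second lower bound is deterministic, and holds for weights in any fixed compact interval of positive numbers.

\begin{assumption}\label{assump:id}
There are constants $a>0$ and $b\geq1$ such that $2a\leq w_j(1)\leq b$ for all $j$, and $p(1)\leq b$.
\end{assumption}

\citet{shamir2019} assumes that $\max_j|w_j(1)-1|\leq k^{-c_1}$ and $c_2\leq p(1)\leq c_3$ for positive constants $c_1,c_2,c_3$. This implies Assumption \ref{assump:id} with $2a=1-2^{-c_1}$ and $b=\max\{2,c_3\}$.

\begin{theorem}\label{thm:id}
Suppose that Assumptions \ref{assump:f} and \ref{assump:id} hold. There is a constant $c>0$, depending only on $f,a,b$, such that $T\geq\exp(\Omega(k))$ for every step size $\eta\leq c$.
\end{theorem}

The reason is that one step lowers each $w_j$ by $h/w_j$, where $h$ is the same for all $j$. This familiar fact underlies the conservation of $w_i^2-w_j^2$ under gradient flow \citep{saxe2014,du2018}. We use only a crude consequence of it, which holds in discrete time with no error term: while the weights lie in $[a,b]$, their speeds agree up to a factor of $b/a$. No weight can then approach $0$ before all of them have dropped by a constant, and at that point $Z$ is exponentially small.

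\subsection{A Positive Result}

We now turn to the upper bound, which concerns the squared loss $f(p)=\frac12(p-y)^2$. Number the weights so that $|w_1(1)|$ is the smallest of the initial magnitudes.

\begin{assumption}\label{assump:pos}
For $M=k^C$, where $C\geq1$ is a constant, the following hold:
\begin{itemize}
\item Each of $|y|$, $|p(1)|$ and $|\prod_{i\geq2}w_i(1)|$ is at most $M$.
\item $|w_j(1)|\geq|w_1(1)|+1/M$ for all $j\geq2$.
\end{itemize}
\end{assumption}

In \citet{shamir2019}, $y$ is a negative constant, $p(1)>y$, and any two initial magnitudes differ by at least $k^{-\Ocal(1)}$. Moreover, the initial weights, and their products with two factors left out, are bounded in magnitude by constants. The three quantities in the first item are then bounded by constants as well, so Assumption \ref{assump:pos} holds for a large enough $C$.

\begin{theorem}\label{thm:pos}
Let $F(\bw)=\frac12(\prod_i w_i-y)^2$. If Assumption \ref{assump:pos} holds and $\eta\leq M^{-9}$, then for all $t\geq0$,
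\[
F(\bw(t+1))~\leq~2M^2\exp\left(-\eta(2M)^{-2k}\,t\right).
\]
In particular, if $\eta=k^{-c}$ for a constant $c\geq9C$, then for every $\epsilon>0$ the objective is at most $\epsilon$ after $\exp(\Ocal(k\log k))\cdot\max\{1,\log(1/\epsilon)\}$ iterations.
\end{theorem}

The original argument has separate phases before, during and after the sign change of $w_1$, and ends with a smoothness bound and a Polyak-\L{}ojasiewicz inequality.\footnote{In the arXiv version, the last phase relies on Lemma 10, which requires $\eta\leq\delta^2/(2ky^2)$ for a lower bound $\delta$ on all the weights. It is invoked with an exponentially small $\delta$ and with $\eta=k^{-c}$, so that step appears to need a further argument. The proof given here uses no lower bound on $|w_1|$.} We instead maintain three inequalities that hold whatever the sign of $w_1$. They keep the other weights away from $0$, so the residual contracts at every step.

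Several ingredients of this proof are known. The sign symmetry and the factored update for a difference of two weights appear in \citet[Lemmas 8 and 11]{shamir2019}. \citet{ginsburg2020} used the multiplicative update of the product and the contraction of $w_i^2-w_j^2$, near the minimizers and with adaptive step sizes. \citet{min2023} derived convergence rates for gradient flow from the imbalance between layers. We prove below everything that we use.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of \thmref{thm:xavier}}

We start with the one lemma of the paper, which serves both lower bounds.

\begin{lemma}\label{lem:cube}
Let $L>0$ be a bound on $|f'|$ over $[-\frac12,\frac12]$. Suppose that $Z:=\prod_i(|w_i(s)|+r)\leq\frac12$ for some iteration $s$ and some $r>0$. Then $|p(t)|\leq\frac12$ whenever $s\leq t\leq s+r^2/(\eta LZ)$.
\end{lemma}

\begin{proof}
Every $\bv$ in the cube $\norm{\bv-\bw(s)}_\infty\leq r$ satisfies $|v_i|\leq|w_i(s)|+r$ for all $i$. As each factor of $Z$ is at least $r$,
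\[
\Big|\prod_i v_i\Big|~\leq~Z~\leq~\frac12\qquad\text{and}\qquad\Big|\prod_{i\neq j}v_i\Big|~\leq~\frac{Z}{r}\quad\text{for all }j.
\]
By \eqref{eq:gd}, a step taken from a point of the cube changes each coordinate by at most $\eta LZ/r$. Starting from the center, it thus takes more than $r^2/(\eta LZ)$ steps to leave the cube.
\end{proof}

To prove the theorem, take $s=1$ and the constant $r$ from Assumption \ref{assump:xavier}. By independence, $\E[Z]\leq(1-r)^k\leq e^{-rk}$. By Markov's inequality, $Z\leq\frac12e^{-rk/2}$ with probability at least $1-2e^{-rk/2}$. On this event, \lemref{lem:cube} and the bound $\eta\leq e^{rk/4}$ give
\[
T~>~\frac{r^2}{\eta LZ}~\geq~\frac{2r^2}{L}\,e^{rk/4}~,
\]
which is $\exp(\Omega(k))$. \qed

\subsection{Proof of \thmref{thm:id}}

Let $L>0$ be a bound on $|f'|$ over $[-\frac12,b]$, and let $\eta\leq c:=a^2/(Lb)$. Let $s$ be the first iteration at which some weight is smaller than $a$. If there is none, then $p(t)>0$ for all $t$ and $T=\infty$, so assume that $s$ is finite. For $t<s$, \eqref{eq:gd} reads
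\[
w_j(t)-w_j(t+1)~=~\frac{h(t)}{w_j(t)}~,\qquad\text{where}\quad h(t):=\eta f'(p(t))\,p(t)\geq0~.
\]
No weight increases in these steps, so for $t<s$ we have $w_j(t)\in[a,b]$ and $0<p(t)\leq b$, and hence $h(t)\leq a^2$. Each of these steps therefore lowers a weight by at most $a$, which shows that $w_j(s)\geq0$ for all $j$.

Summing over $t<s$, and writing $H=\sum_{t<s}h(t)$, we get
\[
\frac{H}{b}~\leq~w_j(1)-w_j(s)~\leq~\frac{H}{a}\qquad\text{for all }j.
\]
Some weight has dropped from at least $2a$ to below $a$, so the right inequality gives $H\geq a^2$. By the left inequality, \emph{every} weight has then dropped by at least $a^2/b$. With $r:=a^2/(2b)$, it follows that
\[
Z~=~\prod_i(w_i(s)+r)~\leq~\prod_i(w_i(1)-r)~\leq~p(1)\left(1-\frac rb\right)^k~\leq~b\,e^{-rk/b}~.
\]
This is at most $\frac12$ once $k\geq(b/r)\log(2b)$. Since $p(t)>0$ for $t<s$, \lemref{lem:cube} then gives
\[
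T~>~\frac{r^2}{\eta LZ}~\geq~\frac{r^2}{a^2}\,e^{rk/b}~,
\]
which is $\exp(\Omega(k))$. \qed

\subsection{Proof of \thmref{thm:pos}}

Negating one weight together with $y$ leaves $F$ unchanged and commutes with \eqref{eq:gd}. Applying this to $w_2,\ldots,w_k$ as needed, we may assume that they are initially positive. Applying it to $w_1$ if needed, we may also assume that $p(1)\leq y$.

Write $u=w_1$ and $q=\prod_{i\geq2}w_i$, so that $p=uq$. We show by induction that every iterate satisfies, for all $j\geq2$,
\begin{equation}\label{eq:inv}
w_j+u\geq\frac1M~,\qquad 0\leq w_j^2-u^2\leq w_j(1)^2~,\qquad p(1)\leq p\leq y~.
\end{equation}
The first iterate does, by Assumption \ref{assump:pos}. Suppose that the current iterate does, and mark the values at the next one by primes. We will use $M\geq k\geq2$ freely.

We first observe that \eqref{eq:inv} implies
\[
|p|\leq M~,\qquad w_j\geq\frac1{2M}~,\qquad q\leq M^3~.
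\]
The bound on $p$ is immediate. The first two conditions give $w_j-u\geq0$, and adding $w_j+u\geq1/M$ yields the bound on $w_j$. If $|u|\geq M^{-2}$, then $q=|p|/|u|\leq M^3$. Otherwise, since $w_j(1)\geq1/M$, we have $w_j^2\leq w_j(1)^2+u^2\leq(1+M^{-2})w_j(1)^2$, and so $q\leq(1+M^{-2})^{k/2}M\leq M^3$.

Let $h=\eta(y-p)\in[0,2M^{-8}]$. The update is $u'=u+hq$ and $w_j'=w_j+huq/w_j$, and therefore
\[
w_j'\pm u'~=~(w_j\pm u)\left(1\pm\frac{hq}{w_j}\right),\qquad\text{where}\quad 0\leq\frac{hq}{w_j}\leq4M^{-4}\leq1~.
\]
Thus $w_j+u$ does not decrease, and $w_j^2-u^2$ is multiplied by a number in $[0,1]$. The first two conditions in \eqref{eq:inv} are preserved.

For the third condition, let $R=q'/q=\prod_{j\geq2}(1+hp/w_j^2)$. Each term $hp/w_j^2$ is a non-negative multiple of $p$, and the sum $S$ of their magnitudes satisfies $S\leq4hM^4\leq\frac12$. Hence $p(R-1)\geq0$, and
\[
\tfrac12~\leq~1-S~\leq~R~\leq~e^S~\leq~1+2S~\leq~2~.
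\]
Since $p'-p=p(R-1)+hq^2R$, we obtain
\[
\frac{hq^2}{2}~\leq~p'-p~\leq~h(8M^5+2M^6)~\leq~hM^9~\leq~y-p~.
\]
In particular $p\leq p'\leq y$, which completes the induction.

The last display also shows that $0\leq y-p'\leq(1-\eta q^2/2)(y-p)$. As $q\geq(2M)^{-k}$, every step multiplies $F$ by at most $\exp(-\eta(2M)^{-2k})$. Together with $F(\bw(1))\leq2M^2$, this proves the first claim. The second follows because $(2M)^{2k}/\eta=\exp(\Ocal(k\log k))$ when $M=k^C$ and $\eta=k^{-c}$. \qed

\end{document}
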